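# The Price of Removing Every Backdoor

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor planted in a training set can look exactly like a natural feature. Khaddaj et al. therefore proposed to assume that it is the *strongest* feature. Their guarantee also requires accurate linear datamodels and the solution of an NP-hard problem.

We study how to neutralize a backdoor without identifying it. For every learner, dataset and integer $k$, we show that there is a random deletion of at most $pk$ examples after which every set of $p$ examples has expected effect at most the average effect of the $k$ strongest independent features of the *clean* data. For a learner with $b$-bit output, $O(pb/\varepsilon^2)$ deletions make the model $\varepsilon$-close in total variation to the one obtained by also deleting any $p$ examples. This is optimal when $b\gtrsim\log(1/\varepsilon)$.

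Finding such a deletion can take exponentially many retrainings. Our second result is an algorithm that bounds the *strength* of all features at once. Given $N$ tests of model behavior, it retrains $\mathrm{poly}(n,\log N)$ times and runs in time $\mathrm{poly}(n,N)$. For a $b$-bit learner, it deletes a $\rho$ fraction of the $n$ examples in expectation and leaves every set $P$ with expected strength $\widetilde O(\sqrt{b|P|/n}/\rho)$. It thus suppresses every tested backdoor whose effect, on each subset of the data, is bounded by a multiple of its strength. The backdoor need not be the strongest feature, and datamodels need not be accurate.

## 1 Introduction

In a *backdoor attack* [GDG17], an adversary adds a few examples to a training set so that a trigger of its choosing controls the trained model. Khaddaj et al. [KLM+23] observed that these examples need not be outliers. They can form a feature like any other, and clean datasets already contain rare features that act as triggers. To single out the planted feature, they assumed that it is the strongest one, and searched for it with datamodels [IPE+22].

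Certified defenses take a different route [LF21, JCG21]. Against $p$ poisoned examples, they train each model on $O(n/p)$ of the $n$ examples. They need no assumption on the attack, but each model loses almost all of its data.

If planted and natural features cannot be told apart, the remaining option is to remove the influence of *every* small set of examples. This raises the question we study: *how much of the training set must we give up to do so?*

We show that the cost is bounded in terms of the natural backdoors already in the data, and that their number is limited by the size of the learner's output. Our contributions are as follows:

- **Removal with no assumption on the attack (Section 3).** For every learner, some random deletion of at most $pk$ examples bounds the expected effect of every set of $p$ examples by a quantity $\sigma_k$ of the clean data. For $b$-bit outputs, $\sigma_k=O(\sqrt{b/k})$. For models of any size, we bound $\sigma_k$ by the clean held-out error under deletions. These are existence results.
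- **An algorithm that weakens all features (Section 4).** We add Gaussian noise to the sampling weights along directions learned from datamodels. This bounds the operator norm of the expected datamodel, with no search over subsets. Retraining cost is polynomial in $n$ and in the logarithm of the number of tests; computation is polynomial in that number.
- **Efficient removal (Section 4.2).** The algorithm suppresses any tested backdoor whose effect is visible in its strength (Assumption 1). For $b$-bit learners and constant parameters, it tolerates $n/(b\,\mathrm{polylog}\,n)$ poisoned examples while keeping most of the data.
- **Lower bounds (Section 5).** The $pb/\varepsilon^2$ deletion bound is optimal for $b\ge16\log_2(1/\varepsilon)$, and deterministic deletion can cost exponentially more. With no assumption on the attack, a black-box defense that keeps half of the data needs $2^{\Omega(p)}$ retrainings.

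The argument for the first result adapts one of Drucker [Dru15] from complexity theory (see Section 6).

## 2 Setup and Motivation

Let $\mathcal A$ be a possibly randomized learner and $S$ a training set of $n\ge2$ examples. We write $S=C\sqcup P^*$, where $C$ is clean and $P^*$ is chosen arbitrarily by the attacker. The defender does not know this partition. Vector norms are Euclidean, and the variance of a vector is the sum of its coordinate variances.

**Tests.** A *test* is a function $t:2^S\to[0,1]^D$ that describes the result of training on a subset. We fix a family $\mathcal T$ of $N$ tests. Two kinds are of particular interest.

- *Model tests* have $D=1$ and $t(T)=\mathbb E\,\varphi(\mathcal A(T))$, where $\varphi$ takes values in $[0,1]$. Examples are clean accuracy, the success rate of a trigger, and the prediction at an input. The family may contain every possible trigger.
- The *held-out test* has $N=1$, $D=n$ and $t(T)=(f(z;T\setminus\{z\}))_{z\in S}$. Here $f(z;T)$ is the probability that a model trained on $T$ gives $z$ its label. As in [KLM+23], the poisoned examples then serve as triggered inputs, so no list of triggers is needed.

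A *query* at $T$ returns an unbiased estimate in $[0,1]^D$ of each $t(T)$. It costs one training run for model tests and at most $n+1$ for the held-out test.

**Deletion lotteries.** A *lottery* is a random subset $R\subseteq S$. The defender draws $R$ and trains on $S\setminus R$.

**Definition 1 (Effect).** The effect of $P\subseteq S$ on $t$ under a lottery is
$$\Delta_t(P)=\mathbb E\big[t(S\setminus R)-t(S\setminus(R\cup P))\big].$$

If $\Delta_t(P^*)$ is small, the defended model behaves on $t$ like a model trained on the clean set $C\setminus R$. Suppose, for example, that a trigger succeeds with probability at most $a$ on every clean set missing at most $r$ examples. If $|R|\le r$, the trigger succeeds on the defended model with probability at most $a+\Delta_t(P^*)$. The same reasoning bounds the loss in clean accuracy.

The lottery depends on $S$, so the attacker can influence which clean examples are deleted. Our guarantees therefore reduce poisoning to the deletion of clean data. They do not protect a behavior that such a deletion would already destroy.

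### 2.1 Why Not Delete the Strongest Feature?

Deleting one feature can expose another. Split the data into ordered blocks of size $p$, and let the learner output the index of the first block that has a surviving example. Exactly one block controls the output at any time. Repeatedly deleting that block consumes the whole dataset.

Suppose we instead delete the first $j$ blocks, with $j$ uniform in $\{0,\dots,k-1\}$. Then any given block controls the output with probability at most $1/k$. The next section extends this use of randomness to every learner.

## 3 An Alternative to Identifying the Backdoor

We first measure how many features can act on the model independently. Fix an attack budget $p$.

**Definition 2 (Effect of $k$ independent features).** Let $U\subseteq S$, and let $F_1,\dots,F_k\subseteq U$ each have size at most $p$. Draw independent fair bits $\xi_j$ and put $T=U\setminus\bigcup_{j:\xi_j=1}F_j$. Let
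$$w_j=\max_{t\in\mathcal T}\big\|\mathbb E[t(T)\mid\xi_j=0]-\mathbb E[t(T)\mid\xi_j=1]\big\|.$$
We define $\sigma_k(U)$ as the maximum of $\frac1k\sum_jw_j$ over all choices of $F_1,\dots,F_k$.

Thus $\sigma_1(C)$ is the effect of the strongest natural feature. For $\sigma_k(C)$ to be large, a typical one of the $k$ features must still matter after a random half of the others is deleted. Copies of a single feature do not qualify.

**Theorem 1 (Removal).** *For every $S$, $\mathcal T$ and integers $p,k\ge1$, there is a lottery with $|R|\le pk$ such that, for all $t\in\mathcal T$ and all $P$ with $|P|\le p$,*
$$\|\Delta_t(P)\|\le\min_{U\subseteq S:\ |S\setminus U|\le p}\sigma_k(U).$$
*In particular, if $|P^*|\le p$, every such effect is at most $\sigma_k(C)$.*

The lottery minimizes the largest effect, so it is defined without knowledge of $C$. The bound $\sigma_k(C)$ involves only models trained on clean data. We prove the theorem in Appendix A.

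**Bounding the number of independent features.** The following lemma, proved in Appendix B, is used both here and in Section 4.

**Lemma 1.** *Let $\xi_1,\dots,\xi_k$ be independent random variables, and let $T$ be a random subset of $S$ with any joint distribution with them. Put*
$$V=\sum_{j=1}^k\max_{t\in\mathcal T}\operatorname{Var}\big(\mathbb E[t(T)\mid\xi_j]\big).$$

*(a) Always, $V\le\sum_t\operatorname{Var}t(T)$. For the held-out test, $V\le\sum_{z\in S}\mathbb E[1-f(z;T\setminus\{z\})]$.*

*(b) For model tests of a learner with at most $2^b$ outputs, $V\le(b\ln2)/2$.*

*(c) Suppose the learner outputs binary classifiers from a class of VC dimension $d\ge1$, and each test is the probability of predicting $1$ at an input. Then $V=O(d)$.*

In Definition 2 we have $V=\frac14\sum_jw_j^2$, so $\frac1k\sum_jw_j\le2\sqrt{V/k}$. This gives the following.

**Corollary 1.** *For integers $p,k\ge1$, each of the following is achieved by a lottery with $|R|\le pk$.*

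*(a) If the learner has at most $2^b$ outputs, then for all $|P|\le p$,*
$$d_{\rm TV}\big(\mathcal A(S\setminus R),\,\mathcal A(S\setminus(R\cup P))\big)\le\sqrt{2b\ln 2/k}.$$

*(b) In the setting of Lemma 1(c), every $|P|\le p$ has effect $O(\sqrt{d/k})$ at every input of a given finite domain.*

*(c) Let $|P^*|=p$ and $\rho=pk/n$. Suppose that $\frac1n\sum_{z\in C}(1-f(z;T\setminus\{z\}))\le e$ for every $T\subseteq C$ with $|C\setminus T|\le\rho n$. Then*
$$\frac1p\sum_{z\in P^*}\mathbb E\big[f(z;S\setminus(R\cup\{z\}))-f(z;C\setminus R)\big]\le2\sqrt{(e+p/n)/\rho}.$$

*Proof.* For (a), take the indicators of all sets of outputs as tests and apply Lemma 1(b). Part (b) follows from Lemma 1(c). For (c), Lemma 1(a) gives $V\le ne+p$ on $C$, and the left side is at most $\|\Delta_t(P^*)\|/\sqrt p$. ∎

Part (a) covers every property of the output, including the event that some trigger works. It is informative when $pb\ll n$. The output can be a model, or one $b$-bit answer of an arbitrarily large model. Part (c) does not depend on model size and is informative when $e+p/n\ll\rho$.

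**Unknown budgets.** For $b$-bit outputs, a single lottery handles attacks of all sizes (Appendix C).

**Theorem 2.** *Suppose the learner has at most $2^b$ outputs. For every $S$ and $r>0$, there is a lottery with $\mathbb E|R|\le r$ such that, for every $P\subseteq S$,*
$$\mathrm{KL}\big(\mathcal A(S\setminus(R\cup P))\,\big\|\,\mathcal A(S\setminus R)\big)\le\frac{|P|\,b\ln2}{r}.$$

Divergence bounds the squared Hellinger distance $\sum_h(\sqrt{Q(h)}-\sqrt{Q'(h)})^2$. So a behavior that never arises from clean data has probability at most $|P^*|b\ln2/r$ after the defense.

## 4 A Primitive for Weakening All Features

Theorems 1 and 2 optimize over exponentially many sets. We now control a quantity that retraining can estimate.

**Feature strength.** For $T\subseteq S$, let $T_\alpha$ keep each element of $T$ independently with probability $\alpha$. Let $\mathbf W_t^\alpha(T)\in\mathbb R^{D\times n}$ have $i$-th column
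$$\mathbb E\big[t(T_\alpha\cup\{i\})-t(T_\alpha\setminus\{i\})\big]$$
for $i\in T$, and zero columns elsewhere. For $\alpha<1$, these are the least-squares datamodel weights [SGBA23]. We assume nothing about how well they predict $t$.

Fix a distribution $\pi$ of sampling rates in $(0,1]$ with $L=\mathbb E_\pi[1/\alpha]<\infty$, and put $\mathbf W_t(T)=\mathbb E_\pi\mathbf W_t^\alpha(T)$. The choice $\alpha=1/2$ corresponds to the main setting of [KLM+23]. Averaging over all rates gives Shapley values [Owe72, LZL+22], which we approximate by taking $\pi$ uniform on $[n^{-2},1]$. In that case $L\le3\ln n$.

We call $\mathbf W_t(T)\mathbf 1_P$ the *strength* of $P$. It is the derivative of the expected output in the rate at which $P$ is sampled, averaged over $\pi$. It plays the role of $|P|$ times the per-example strength of [KLM+23].

**Capacity.** Fix $\rho\in(0,1]$. Consider all instances of Lemma 1 in which $\xi$ determines a vector $q\in[0,1]^n$ with $\sum_iq_i\le\rho n$, and $T$ then contains each $i$ independently with probability $\alpha(1-q_i)$. Let $\Lambda_\alpha$ be the supremum of $V$ over these instances, and put
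$$K=\mathbb E_\pi\big[\sqrt{\Lambda_\alpha}/\alpha\big].$$
By Lemma 1, whatever the attacker inserts, $K$ is $O(L\sqrt N)$ for scalar tests, $O(L\sqrt b)$ for model tests of $b$-bit learners, and $O(L\sqrt d)$ in the VC setting. For the held-out test, $\Lambda_\alpha\le ne_\alpha$. Here $e_\alpha$ is the largest expected mean held-out error on $S$ over such $q$.

### 4.1 Adding noise along the datamodels

If a prediction responded strongly to many independent perturbations of the training weights, it would violate Lemma 1. Noise along a set of directions therefore forces the average response along them to be small. We use online learning to find the directions that need noise.

Given $\delta\in(0,1)$, set
$$B=\sqrt{nD},\qquad\lambda=\sqrt{2\ln(4B/\delta)},\qquad\beta=\frac{\rho\sqrt n}{2\lambda},\qquad M=\left\lceil\frac{4B^2(1+\sqrt{2\ln N})^2}{\delta^2}\right\rceil.$$

**Algorithm 1.** Start with $\nu$ uniform on $\mathcal T$ and $Y_t=0\in\mathbb R^{D\times n}$ for each $t$. Repeat for $M$ rounds:

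1. Put $\Sigma=\sum_t\nu_t(Y_t^\top Y_t)^{1/2}$ and $\tau_i=\sqrt{\Sigma_{ii}}$. Draw $\zeta\sim\mathcal N(0,\Sigma)$. Set $y_i=\beta(\lambda\tau_i+\bar\zeta_i)$, where $\bar\zeta_i$ is $\zeta_i$ clipped to $[-\lambda\tau_i,\lambda\tau_i]$.
2. Put each $i$ in $R$ independently with probability $q_i=1-e^{-y_i}$.
3. Draw $\alpha\sim\pi$ and $U=(S\setminus R)_\alpha$. Let column $i$ of $G_t$ be the query answer at $U\cup\{i\}$ minus that at $U\setminus\{i\}$ if $i\notin R$, and zero otherwise.
4. Multiply each $\nu_t$ by $\exp\big(\langle Y_t,G_t\rangle\sqrt{2\ln N/M}/B\big)$ and normalize. Then replace $Y_t$ by the Euclidean projection of $Y_t+G_t/(B\sqrt M)$ onto the unit ball of the nuclear norm.

Return the set $R$ of a uniformly random round.

**Theorem 3 (No strong features remain).** *For every learner, dataset and family of tests, Algorithm 1 makes $O(n^2D\ln(2N)/\delta^2)$ queries and uses $\mathrm{poly}(n,D,N,1/\delta)$ time in real arithmetic. Its output satisfies $\mathbb E|R|\le\rho n$, and $|R|\le\rho n+\sqrt{n\ln n}$ with probability at least $1-n^{-2}$. For every $t\in\mathcal T$,*
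$$\big\|\mathbb E\,\mathbf W_t(S\setminus R)\big\|_{\rm op}\le\theta:=\frac{2\lambda K}{\rho\sqrt n}+\delta.$$
*In particular, the expected strength of every $P\subseteq S$ has norm at most $\theta\sqrt{|P|}$.*

The proof is in Appendix D. The algorithm needs to know neither $K$ nor the attack budget.

For model tests of a $b$-bit learner, with $\delta=1/n$ and either choice of $\pi$ above, $\theta=\widetilde O(\sqrt{b/n}/\rho)$. For comparison, the weights of a plain average of $n$ numbers have norm $1/\sqrt n$.

For the held-out test at $\alpha=1/2$, we get $\theta\le4\lambda\sqrt{e_{1/2}}/\rho+\delta$, whatever the model size. This bounds the normalized submatrix sum $\mathbf 1_P^\top(\mathbb E\mathbf W_t)\mathbf 1_P/|P|$ for all $P$ at once. Maximizing such sums is the NP-hard step in [KLM+23]. The bound is informative when $e_{1/2}\ll\rho^2/\lambda^2$.

### 4.2 From strength to removal

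Let the attack's *score* be $g(T)=u^\top t(T)\in[0,1]$, for some $t\in\mathcal T$ and vector $u$. For a model test we take $u=1$. For the held-out test, $u=\mathbf 1_{P^*}/|P^*|$ gives the average output on the poisoned examples.

**Assumption 1 (The backdoor is visible).** *There are $\kappa>0$ and $\gamma\ge0$ such that, for every $T\subseteq S$,*
$$g(T)-g(T\setminus P^*)\le\kappa^{-1}\,u^\top\mathbf W_t(T)\mathbf 1_{P^*}+\gamma.$$

This assumption makes no comparison between the backdoor and other features. Taking its expectation at $T=S\setminus R$ and applying Theorem 3 gives our efficient defense.

**Corollary 2.** *Under Assumption 1, the output of Algorithm 1 satisfies*
$$\mathbb E\big[g(S\setminus R)-g(C\setminus R)\big]\le\kappa^{-1}\theta\,\|u\|\sqrt{|P^*|}+\gamma.$$
*For model tests of a $b$-bit learner and $\delta=1/n$, the right side is*
$$O\left(\frac{L}{\kappa\rho}\sqrt{\frac{b|P^*|\ln n}{n}}\right)+\gamma.$$
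*For the held-out score it is $\theta/\kappa+\gamma$.*

**Justifying the assumption.** An exactly linear datamodel satisfies Assumption 1 with $\kappa=1$ and $\gamma=0$. A much weaker condition also suffices: additional clean data should not greatly amplify the marginal effect of the poison.

**Proposition 1.** *For $T\subseteq S$, let $\Gamma_T(a,c)$ be the expected score when the poisoned and clean examples of $T$ are kept independently at rates $a$ and $c$. Suppose that $\partial_1\Gamma_T(a,1)\le\kappa^{-1}\partial_1\Gamma_T(a,a)$ for all $T$ and $a\in[0,1]$. Then Assumption 1 holds for $\pi$ uniform on $[n^{-2},1]$, with $\gamma=2/(\kappa n)$.*

*Proof.* By multilinearity, $s(a):=\partial_1\Gamma_T(a,a)$ equals $u^\top\mathbf W^a_t(T)\mathbf 1_{P^*}$. Also $|s(a)|\le n$. Hence
$$g(T)-g(T\setminus P^*)=\int_0^1\partial_1\Gamma_T(a,1)\,da\le\kappa^{-1}\int_0^1s(a)\,da\le\kappa^{-1}\big(\mathbb E_\pi s+2/n\big).\qquad∎$$

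The condition holds with $\kappa=1$ if the score is submodular. It also holds if the score is the sum of an arbitrary function of the poison and an arbitrary function of the clean data. In particular, it allows a backdoor that has saturated at $\alpha=1/2$, the case in which the assumption of [KLM+23] failed in their second experiment. The condition is in the spirit of the finding that attack success depends mainly on the number of poisoned examples [SRC+25]. We have not tested it empirically.

## 5 Lower Bounds

We now examine which parts of these results can be improved. The proofs are in Appendix E.

**Proposition 2.**

*(a) (Number of deletions.) Let $\varepsilon\le1/10$, $b\ge16\log_2(1/\varepsilon)$ and $n\ge pb/\varepsilon^2$. There is a $b$-bit learner for which every lottery achieving total variation at most $\varepsilon$ in Corollary 1(a) has $\mathbb E|R|\ge pb/(96\varepsilon^2)$.*

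*(b) (Randomness.) Let $n\ge(2^b-1)p$. There is a $b$-bit learner for which every fixed $R$ with $|R|<(2^b-1)p$ leaves a set of $p$ examples whose deletion changes the output with certainty.*

*(c) (Strength.) Let $\rho\le1/8$, and let $n/b$ and $4\rho n/b$ be positive integers. There is a $b$-bit learner with $b$ model tests such that every lottery with $\mathbb E|R|\le\rho n$ has*
$$\max_t\|\mathbb E\mathbf W_t^1(S\setminus R)\|\ge\frac{3}{32\rho}\sqrt{b/n}.$$

*(d) (Retrainings.) For every defense that makes $Q$ black-box queries, there is a one-bit learner and an attack of size $p$ with the following properties. The learner outputs $0$ on every clean subset. The defense returns a set of at least $n/2$ examples with output $0$ with probability at most $(Q+1)2^{-p}$.*

Part (a) shows that Corollary 1(a) is optimal up to a constant. Its attacks satisfy Proposition 1 with $\kappa=1$. So, for small constant $\rho$ and $\varepsilon$, the attack size $n/(b\,\mathrm{polylog}\,n)$ tolerated by Corollary 2 is optimal up to logarithmic factors. Part (c) shows that Theorem 3 is optimal at $\alpha=1$ up to a factor $O(\lambda)$. Part (d) shows that efficient black-box removal needs some assumption on the attack, even when the clean data has no influential features.

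## 6 Related Work

The closest technical precedent is Drucker's work on instance compression [Dru15], streamlined by Dell [Del14]. His "disguising distributions" combine the minimax theorem with the insensitivity of a short output to a typical one of many independent inputs. Theorems 1 and 2 use this strategy, Lemma 1(b) is the same information inequality, and Corollary 1(a) can be derived from those works. Our additions are the application to poisoning, the bound in terms of clean data, the guarantee for all attack sizes, the algorithm, and the lower bounds. Dimension-free Helly theorems [ABMT20] are geometric relatives of Theorem 1.

Partition aggregation and bagging [LF21, JCG21] certify predictions using models trained on $O(n/p)$ examples. We keep $n-O(pb/\varepsilon^2)$ examples, but compare against clean data with attacker-influenced deletions. Optimal error rates under targeted poisoning are known for specially designed learners [HKM+22, CKMW25]. Goldwasser et al. [GSVV25] remove backdoors from a given model without detecting them, under structural assumptions on the true labels.

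Work on private evaluation of black-box functions also uses only subsets of the data [LRSS25, SS26]. It obtains differential privacy for a real-valued output, with a trade-off between queries and discarded data. Proposition 2(d) uses the hiding idea behind those lower bounds. Our lotteries are not private, but they provide one training set for all tests.

Soloff, Barber and Willett [SBW24] show that bagging at a constant rate gives the vector of leave-one-out changes of any bounded prediction norm $O(1)$. For one prediction, Theorem 3 bounds the expected datamodel by $\widetilde O(n^{-1/2})$ at constant $\rho$. It is not a stability theorem, since our lottery depends on the data. It is closer to a nonlinear, black-box form of outlier removal [DV04] and of gradient filtering [DKK+19].

## 7 Conclusion

The indistinguishability of backdoors from natural features prevents their identification, but still allows their removal at a cost bounded by the natural backdoors in the data. Feature strength is what makes removal efficient: all features can be weakened at once, and any visible backdoor is weakened with them. Two questions remain open. One is whether an efficient defense can match the clean-data bound $\sigma_k(C)$ of Theorem 1. The other is how small $\sigma_k$ and $K$ are for deep networks on real data.

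## Appendix

### A Proof of Theorem 1

Consider the following game. The defender picks $R$ with $|R|\le pk$. The opponent picks a triple $(t,P,u)$ with $|P|\le p$ and $\|u\|\le1$, and receives
$$u^\top\big[t(S\setminus R)-t(S\setminus(R\cup P))\big].$$
Let $v$ be the value of the game. An optimal lottery has $\|\Delta_t(P)\|\le v$ for all $t$ and $|P|\le p$.

The defender has finitely many strategies, and the opponent's payoff vectors form a compact set. By the minimax theorem, there is a finitely supported distribution $\nu$ on triples whose expected payoff is at least $v$ against *every* $R$ with $|R|\le pk$.

Fix $U$ with $|S\setminus U|\le p$. Draw $(t_j,P_j,u_j)$ independently from $\nu$ for $j=1,\dots,k$, and apply Definition 2 to $F_j=P_j\cap U$. Put
$$R_j=(S\setminus U)\cup\bigcup_{l\ne j:\ \xi_l=1}P_l.$$
Then $|R_j|\le pk$, and $R_j$ is independent of $\xi_j$ and of the $j$-th triple. Moreover, $T=S\setminus R_j$ if $\xi_j=0$, and $T=S\setminus(R_j\cup P_j)$ if $\xi_j=1$. Therefore
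$$\mathbb E\,w_j\ge\mathbb E\,u_j^\top\big[t_j(S\setminus R_j)-t_j(S\setminus(R_j\cup P_j))\big]\ge v.$$
Some outcome of the triples thus has $\frac1k\sum_jw_j\ge v$, so $\sigma_k(U)\ge v$. ∎

### B Proof of Lemma 1

**(a)** For fixed $t$, the variables $\mathbb E[t(T)\mid\xi_j]-\mathbb E\,t(T)$ are orthogonal projections of $t(T)-\mathbb E\,t(T)$. By independence, the subspaces are mutually orthogonal. Bessel's inequality bounds the sum of their variances by $\operatorname{Var}t(T)$. Now bound the maximum over $t$ by the sum. For the held-out test, use $\operatorname{Var}f\le\mathbb E(1-f)^2\le\mathbb E(1-f)$ in each coordinate.

**(b)** Let $H=\mathcal A(T)$. For $\varphi$ with values in $[0,1]$, Pinsker's inequality gives
$$\big(\mathbb E[\varphi(H)\mid\xi_j]-\mathbb E\varphi(H)\big)^2\le\tfrac12\mathrm{KL}\big(\mathrm{law}(H\mid\xi_j)\,\|\,\mathrm{law}(H)\big).$$
The right side has expectation $\frac12I(H;\xi_j)$. By independence and the chain rule,
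$$\sum_jI(H;\xi_j)\le I(H;\xi_1,\dots,\xi_k)\le b\ln2.\tag{1}$$

**(c)** Let the input $x_j$ attain the $j$-th maximum, and put $c_j=\mathbb E[H(x_j)\mid\xi_j]-\mathbb EH(x_j)$. The $c_j$ are independent and centered. With independent random signs $\epsilon_j$, symmetrization gives
$$V=\sum_j\mathbb Ec_j^2=\mathbb E\sum_jc_jH(x_j)\le\mathbb E\sup_h\sum_jc_jh(x_j)\le2\,\mathbb E\sup_h\sum_j\epsilon_jc_jh(x_j).$$

A class of VC dimension $d$ has covering numbers at most $(2/\eta)^{O(d)}$ at scale $\eta$ in $L_2(\mu)$, for every probability measure $\mu$ [Ver18, Theorem 8.3.18]. Condition on the $c_j$, and give $x_j$ mass proportional to $c_j^2$. Dudley's inequality [Ver18, Theorem 8.1.3] then bounds the expected supremum over the signs by $O(\sqrt d)(\sum_jc_j^2)^{1/2}$. By Jensen's inequality, $V\le O(\sqrt{dV})$, so $V=O(d)$. ∎

### C Proof of Theorem 2

For a lottery and a nonempty $P$, write $K_P$ for the divergence in the statement. We first show that, for every distribution $\nu$ on nonempty sets, some lottery with $\mathbb E|R|\le r$ satisfies
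$$\sum_{P:\nu_P>0}\nu_P\frac{K_P}{|P|}\le\frac{b\ln2}{r}.\tag{2}$$

Draw independent bits $\xi_P$ with means $m_P=\min\{1,r\nu_P/|P|\}$. Let $R$ be the union of the sets with $\xi_P=1$. Then $\mathbb E|R|\le\sum_Pm_P|P|\le r$. Put $H=\mathcal A(S\setminus R)$.

If $m_P=1$, then $K_P=0$. If $0<m_P<1$, the law of $H$ given $\xi_P=1$ is the law of $\mathcal A(S\setminus(R\cup P))$. Hence
$$r\nu_PK_P/|P|=m_PK_P\le I(H;\xi_P).$$
Summing and applying (1) proves (2).

To obtain one lottery for all $P$, use the formula
$$\mathrm{KL}(Q\|Q')=\sup_\varphi\{\mathbb E_Q\varphi-\mathbb E_{Q'}e^\varphi+1\}.$$
It turns the desired inequalities, divided by $|P|$, into linear constraints on the law of $R$, indexed by pairs $(P,\varphi)$. By (2), each convex combination of finitely many constraints is satisfied by some lottery with $\mathbb E|R|\le r$. By the minimax theorem, each finite family is then satisfied simultaneously. These lotteries form a compact set, so one of them satisfies all the constraints. ∎

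### D Proof of Theorem 3

We first analyze one round, and then apply standard regret bounds.

**Lemma 2.** *Fix a distribution $\nu$ and matrices $Y_t$ of nuclear norm at most $1$. Steps 1 and 2 of Algorithm 1 always give $\sum_iq_i\le\rho n$, and*
$$\sum_t\nu_t\big\langle Y_t,\mathbb E\,\mathbf W_t(S\setminus R)\big\rangle\le K/\beta+\delta/2.$$

*Proof.* We have $\operatorname{tr}\Sigma\le1$, so $\sum_i\tau_i\le\sqrt n$. Since $0\le q_i\le y_i\le2\beta\lambda\tau_i$, the first claim follows.

Take singular value decompositions $\nu_tY_t=\sum_{j:t_j=t}c_ju_jv_j^\top$, with unit vectors $u_j,v_j$ and $c_j>0$. Then $\sum_jc_j\le1$ and $\Sigma=\sum_jc_jv_jv_j^\top$. We may therefore write $\zeta=\sum_j\sqrt{c_j}\,\xi_jv_j$ with independent standard Gaussians $\xi_j$.

Fix $\alpha$ and let $T=(S\setminus R)_\alpha$. Given $y$, this set contains each $i$ independently with probability $\alpha e^{-y_i}$. Define
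$$\Psi_t(y)=\mathbb E[t(T)\mid y],\qquad Z_t(y)=\mathbb E[\mathbf W_t^\alpha(S\setminus R)\mid y].$$
Column $i$ of $Z_t(y)$ is
$$Z_{t,i}(y)=e^{-y_i}\,\mathbb E\big[t(T\cup\{i\})-t(T\setminus\{i\})\mid y\big].$$
Since $\Psi_t$ is multilinear in the inclusion probabilities, $\partial\Psi_t/\partial y_i=-\alpha Z_{t,i}$.

Let $E_i$ be the event $|\zeta_i|\ge\lambda\tau_i$. If $\tau_i=0$, then $v_{j,i}=0$ for every $j$. Otherwise $\Pr(E_i)\le2e^{-\lambda^2/2}=\delta/(2B)$. In both cases, almost everywhere,
$$\partial y_i/\partial\xi_j=\beta\sqrt{c_j}\,v_{j,i}(1-\mathbf 1_{E_i}).$$

The function $u_j^\top\Psi_{t_j}(y)$ is bounded and Lipschitz in $\xi$. Gaussian integration by parts gives
$$\mathbb E\big[\xi_j\,u_j^\top t_j(T)\big]=-\alpha\beta\sqrt{c_j}\sum_iv_{j,i}\,\mathbb E\big[(1-\mathbf 1_{E_i})\,u_j^\top Z_{t_j,i}\big].$$
Multiply by $\sqrt{c_j}/(\alpha\beta)$, sum over $j$, and rearrange:
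$$\sum_t\nu_t\langle Y_t,\mathbb EZ_t\rangle=-\frac1{\alpha\beta}\sum_j\sqrt{c_j}\,\mathbb E\big[\xi_j\,u_j^\top t_j(T)\big]+\sum_jc_j\sum_iv_{j,i}\,\mathbb E\big[\mathbf 1_{E_i}u_j^\top Z_{t_j,i}\big].\tag{3}$$

Because $\xi_j$ has mean $0$ and variance $1$,
$$\big|\mathbb E[\xi_j\,u_j^\top t_j(T)]\big|\le\operatorname{Var}\big(\mathbb E[t_j(T)\mid\xi_j]\big)^{1/2}.$$
The pair $(\xi,T)$ is one of the instances that define $\Lambda_\alpha$. By Cauchy–Schwarz and $\sum_jc_j\le1$, the first term of (3) is at most $\sqrt{\Lambda_\alpha}/(\alpha\beta)$.

For the second term, $\|Z_{t,i}\|\le\sqrt D$ and $\|v_j\|_1\le\sqrt n$. It is therefore at most $\sqrt{nD}\cdot\delta/(2B)=\delta/2$. Averaging over $\alpha\sim\pi$ proves the lemma. ∎

*Proof of Theorem 3.* Each round uses at most $n+1$ queries, since the query at $U$ is shared. All other steps take polynomial time. The bounds on $|R|$ follow from Lemma 2 and Hoeffding's inequality.

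Index the rounds by $\ell$. The entries of $G_t^\ell$ lie in $[-1,1]$, so $\|G_t^\ell\|_F\le B$ and $|\langle Y_t^\ell,G_t^\ell\rangle|\le B$. We use two bounds that hold for every sequence of gains.

- Projected gradient ascent from $0$ with step $\eta$, on a closed convex subset of the Euclidean unit ball containing $0$, has regret at most $1/(2\eta)+\eta MB^2/2$ [Zin03].
- Exponential weights with step $\eta$ and gains in $[-B,B]$ has regret at most $\ln N/\eta+\eta MB^2/2$ [CL06, Theorem 2.2].

With our steps, these bounds equal $B\sqrt M$ and $B\sqrt{2M\ln N}$. The latter regret is zero when $N=1$. The operator norm is dual to the nuclear norm, so for every $t$,
$$\Big\|\sum_\ell G_t^\ell\Big\|_{\rm op}\le\sum_\ell\langle Y_t^\ell,G_t^\ell\rangle+B\sqrt M\le\sum_\ell\sum_{t'}\nu_{t'}^\ell\langle Y_{t'}^\ell,G_{t'}^\ell\rangle+\frac{M\delta}2.$$

Both $\nu^\ell$ and $Y^\ell$ are determined by earlier rounds. Given those rounds and $R^\ell$, the matrix $G_t^\ell$ has mean $\mathbf W_t(S\setminus R^\ell)$. Lemma 2 therefore bounds the expectation of each round's term by $K/\beta+\delta/2$. By Jensen's inequality,
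$$\big\|\mathbb E\,\mathbf W_t(S\setminus R)\big\|_{\rm op}=\Big\|\mathbb E\,\frac1M\sum_\ell G_t^\ell\Big\|_{\rm op}\le K/\beta+\delta=\theta.\qquad∎$$

### E Proof of Proposition 2

**(a)** The learner is a random access code [ANTV02] for the list of surviving blocks, chosen to be exactly unbiased.

Let $m$ be the largest power of two below $1/(12\varepsilon^2)$. Then $m\ge\max\{8,1/(24\varepsilon^2)\}$. Put $J=b-4\log_2m\ge b/2$ and $\varepsilon_0=1/\sqrt{3m}>2\varepsilon$.

Let $x\in\{\pm1\}^m$ have uniform, four-wise independent coordinates, generated from a seed of $4\log_2m$ bits. For example, take one bit of each value of a random polynomial of degree at most three over $\mathbb F_m$. For $c\in\mathbb R^m$, we have $\mathbb E\langle x,c\rangle^2=\|c\|^2$ and $\mathbb E\langle x,c\rangle^4\le3\|c\|^4$. Hölder's inequality gives
$$\mathbb E|\langle x,c\rangle|\ge\|c\|/\sqrt3\ge\varepsilon_0\|c\|_1.$$
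The left side is the support function of the compact convex set $\{\mathbb E[a(x)x]:|a|\le1\}$. That set therefore contains $[-\varepsilon_0,\varepsilon_0]^m$. For each $v\in\{\pm1\}^m$, fix a function $a_v$ with $|a_v|\le1$ and $\mathbb E[a_v(x)x]=\varepsilon_0v$.

Choose disjoint blocks $F_{j,i}\subseteq S$ of size $p$, for $j\le J$ and $i\le m$. They fit because $Jmp\le n$. Given $T$, let $v^j_i=1$ if $T$ meets $F_{j,i}$, and $v^j_i=-1$ otherwise. The learner outputs the seed and signs $o_1,\dots,o_J$, where $o_j$ has conditional mean $a_{v^j}(x)$. This takes $b$ bits, and
$$\Pr[o_j=x_i]=(1+\varepsilon_0v^j_i)/2.$$

Suppose that $\mathbb E|R|\le Jmp/2$. Then some block $F_{j,i}$ is entirely deleted with probability at most $1/2$. Its effect on the event $o_j=x_i$ is at least $\varepsilon_0/2>\varepsilon$. So every successful lottery has $\mathbb E|R|>Jmp/2\ge pb/(96\varepsilon^2)$. The probability of that event depends only on the block, so the block satisfies Proposition 1 with $\kappa=1$.

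**(b)** Take $2^b-1$ disjoint blocks of size $p$. The learner outputs the index of the first block that meets $T$, or $0$ if there is none. If $|R|<(2^b-1)p$, some block survives. Deleting the first surviving block changes the output.

**(c)** Split $S$ into $b$ blocks $F_j$ of size $s=n/b$, and put $m=4\rho s\le s/2$. The learner outputs independent bits with means
$$t_j(T)=\max\{0,\,1-|F_j\setminus T|/m\}.$$
All datamodel weights are nonnegative. Some block has $\mathbb E|R\cap F_j|\le m/4$. By Markov's inequality, $|R\cap F_j|<m$ with probability at least $3/4$. In that event, at least $s/2$ members of the block survive, and each has weight $1/m$ at $\alpha=1$. The expected weights on the block thus sum to at least $3s/(8m)=3/(32\rho)$. Their Euclidean norm is at least $3/(32\rho\sqrt s)$.

**(d)** Fix $S$ and choose $P^*$ uniformly among its subsets of size $p$. The learner outputs $1$ exactly when $|T|\ge n/2$ and $T$ meets $P^*$.

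Run the defense instead against the learner $\mathbf 1[|T|\ge n/2]$. Its $Q$ queries and its returned set are then independent of $P^*$. Each of these sets that has size at least $n/2$ misses $P^*$ with probability at most $2^{-p}$. Outside an event of probability $(Q+1)2^{-p}$, the two runs therefore coincide, and a returned set of size at least $n/2$ meets $P^*$. Averaging over $P^*$ gives a fixed attack with the stated property. ∎
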